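# A Passivity-Based Method for Accelerated Adaptation with Arbitrarily Varying Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much of Nesterov's acceleration survives when a smooth convex loss is evaluated at the residual of a linear parametric model whose regressor varies arbitrarily. Suppose that measurements are exact and that the regressor is a known function, with Lipschitz derivative, of a measured signal in the unit ball of $\mathbb R^d$. We construct a causal linear tuner that uses one gradient per step and whose $k$-th largest loss is $\mathcal O(k^{-(d+4)/(d+2)})$. The bound holds for every motion of the signal, needs no excitation, and is independent of the numbers of inputs and parameters. No deterministic tuner achieves a better exponent uniformly in these numbers. For any bounded set of regressor vectors shared by the inputs, we also characterise the corresponding minimax number of large losses up to absolute constants. A single tuner, which additionally measures the excess loss, attains it for all such sets. Bounds on the tracking and parameter errors in adaptive control follow.

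## 1 Introduction

Accelerated gradient methods reduce a smooth convex objective at the rate $1/k^2$, against $1/k$ for gradient descent [1]. This gain has been explained through dissipativity [2] and through conservation laws in dilated coordinates [3]. Cho and Shin [4] joined the two explanations by driving a passive generator with the gradient and recovering the optimisation variable through a time-dependent change of coordinates. They also proposed to carry the construction over to adaptive control. However, a continuous-time rate can be changed by rescaling time. Their analysis therefore leaves open whether adaptation can be accelerated per measurement when the plant determines the regressor.

The available guarantees of acceleration restrict how the problem moves. The high-order tuners of [5, 6] are stable for time-varying regressors, but their accelerated rates are proved for constant ones. Time-varying optimisation assumes a known signal model [7, 8], or a bounded drift that leaves a residual error [9]. For unrestricted regressors, the best dimension-free guarantee known to us is that the losses have a bounded sum [10]. This is the classical $\ell_2$ property of adaptive laws, and it bounds the $k$-th largest loss by $\mathcal O(1/k)$.

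We show that acceleration needs no assumption on the motion. What matters is the geometry of the set in which the regressor moves. For a regressor that depends smoothly on a bounded $d$-dimensional signal, Theorem 1 gives a linear passive tuner with the rate

$$k^{-(d+4)/(d+2)} .$$

The exponent is $2$ for a constant regressor, $5/3$ for $d=1$, $3/2$ for $d=2$, and larger than $1$ for every $d$. Theorems 2 and 3 determine the optimal performance for every bounded set of regressor vectors, and Corollary 1 shows that the exponent is sharp. Throughout, optimality refers to deterministic tuners and to bounds that are uniform in the number of inputs.

Several ingredients come from earlier work. Summing convexity inequalities with nonnegative weights underlies Zames–Falb multipliers [11] and the optimised gradient method [12], and such weights are recomputed online in [13]. The hard function follows the static constructions of [14, 15]. Lemma 4 uses the sliding-paraboloid technique [16], and the passage from a potential to a strategy resembles [17]. Section 3.3 uses Polyak's projection step [18] and a notion of length in the spirit of the eluder dimension [19]. The new step is to measure the progress of an accelerated method in the space of regressors, by a volume that is convex in the unknown loss values.

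## 2 Preliminaries

This section states the problem and three tools. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For an affine function $\ell$, the symbol $\|\ell\|$ denotes its Lipschitz constant.

### 2.1 Adaptive Convex Optimisation

Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient and $\min f=f(0)=0$. Let $\theta_*\in\mathbb R^p$ satisfy $\|\theta_*\|\le R$. At each step $t=1,2,\dots$, a *tuner* sees a regressor $\Phi_t\in\mathbb R^{n\times p}$ with $\|\Phi_t\|\le1$ and applies an input $u_t\in\mathbb R^n$. The residual, loss and gradient are

$$x_t=u_t-\Phi_t\theta_*,\qquad f_t=f(x_t),\qquad g_t=\nabla f(x_t). \tag{1}$$

The tuner then measures $g_t$ and, where stated, $f_t$. It knows $L$, but not $f$, $\theta_*$ or $x_t$. All upper bounds below hold along every trajectory, so $\Phi_t$ may depend on the past in any way. In the derivations we divide $f$ by $L$ and take $L=1$.

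A regressor may rest for a long time and then move, so no useful bound can decay with $t$ itself. We therefore sort the losses. For a finite or infinite nonnegative sequence $F$, let

$$F_{(k)}\triangleq\inf\{\varepsilon\ge0:\ \#\{t:F_t>\varepsilon\}<k\}$$

be its $k$-th largest term. Thus $f_{(k)}\le\varepsilon$ means that fewer than $k$ steps of the entire run have a loss above $\varepsilon$.

We speak of *vector regressors* when $\Phi_t=\phi_t^T\otimes I_n$ with $\phi_t\in\mathbb R^m$. In this case $\|\Phi_t\|=\|\phi_t\|$ and $\Phi_t\theta_*=\Theta_*\phi_t$, where $\Theta_*\in\mathbb R^{n\times m}$ has Frobenius norm $\|\theta_*\|$.

### 2.2 Smooth Convex Functions

**Lemma 1** (Theorem 2.1.5 in [1]). *If $f$ is convex with $1$-Lipschitz gradient, then for all $x,x'$,*

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2 .$$

We represent the minimiser by the index $0$, with $\Phi_0,u_0,x_0,g_0,f_0$ all zero. Put $f_t^+\triangleq f_t-\frac12\|g_t\|^2$. Lemma 1 gives

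$$f_t^+\ge0,\qquad f_t^+-f_i^++\|g_t\|^2\le\langle g_t,\,x_t-x_i+g_i\rangle\quad(0\le i<t). \tag{2}$$

### 2.3 Duality

**Lemma 2** (Minimax Theorem [20]). *Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $J:X\times Y\to\mathbb R$ is continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_YJ=\inf_Y\max_XJ$.*

Below, $\beta$ denotes a probability vector on $\{0,\dots,t-1\}$.

**Lemma 3** (Supporting Function). *Let $\Phi_0=0,\Phi_1,\dots,\Phi_t$ lie in the unit ball of a finite-dimensional normed space. Let $F_0=0$, $F_1,\dots,F_{t-1}\ge0$, $r>0$, and*

$$h=\min_\beta\Big\{\sum_i\beta_iF_i+\frac r4\Big\|\Phi_t-\sum_i\beta_i\Phi_i\Big\|^2\Big\}. \tag{3}$$

*Then $0\le h\le r/4$, and there is an affine function $\ell$ such that*

$$\ell(\Phi_i)\le F_i\quad(0\le i<t),\qquad h=\ell(\Phi_t)-\frac{\|\ell\|^2}{r},\qquad \ell(\Phi_t)\le\|\ell\|. \tag{4}$$

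*Proof.* The choice $\beta_0=1$ gives $h\le r/4$. At a minimiser, write $\bar F=\sum\beta_iF_i$, $\bar\Phi=\sum\beta_i\Phi_i$ and $C=\Phi_t-\bar\Phi$. The optimality condition provides a subgradient $\zeta$ of $\frac r4\|\cdot\|^2$ at $C$ such that $F_i-\zeta(\Phi_i)\ge\bar F-\zeta(\bar\Phi)$ for all $i<t$. Any such subgradient has $\|\zeta\|=\frac r2\|C\|$ and $\zeta(C)=\frac r2\|C\|^2$. Take $\ell(\Phi)=\bar F+\zeta(\Phi-\bar\Phi)$. The last inequality in Eq. (4) follows from $\ell(0)\le0$. ∎

## 3 Passivity-Based Design of Tuners

### 3.1 Generic Method

Choose a probability vector $\beta_t$ and a gain $\gamma_t\ge0$ at each step. Starting from $\theta_0=0$, consider the tuner

$$
C_t=\Phi_t-\sum_{i<t}\beta_{ti}\Phi_i,\qquad
u_t=\sum_{i<t}\beta_{ti}(u_i-g_i)+C_t\theta_{t-1},\qquad
\theta_t=\theta_{t-1}-\gamma_tC_t^Tg_t . \tag{5}
$$

The input interpolates earlier inputs. The generator state $\theta_{t-1}$ acts only on the part $C_t$ of the regressor that the interpolation misses. With $\tilde\theta_t=\theta_t-\theta_*$, we have

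$$x_t-\sum_{i<t}\beta_{ti}(x_i-g_i)=C_t\tilde\theta_{t-1}.$$

This change of variables takes the place of the dilation in [3, 4]. It is always realisable, since Eq. (5) does not contain $\theta_*$. Averaging Eq. (2) gives

$$\delta_t\triangleq f_t^+-\sum_{i<t}\beta_{ti}f_i^++\|g_t\|^2\le\langle g_t,C_t\tilde\theta_{t-1}\rangle. \tag{6}$$

The storage function $V_t=\frac12\|\tilde\theta_t\|^2$ therefore satisfies

$$
V_t-V_{t-1}=-\gamma_t\langle g_t,C_t\tilde\theta_{t-1}\rangle+\frac{\gamma_t^2}{2}\|C_t^Tg_t\|^2
\le-\gamma_t\delta_t+\frac{\gamma_t^2}{2}\|C_t\|^2\|g_t\|^2 . \tag{7}
$$

Suppose that $\gamma_t\|C_t\|^2\le1$ for all $t$. The generator is then passive from $-g_t$ to $\gamma_t(C_t\tilde\theta_{t-1}-g_t/2)$. Put $\lambda_{ti}=\gamma_t\beta_{ti}$ and define the linear form

$$W_T(F)\triangleq\sum_{t=1}^T\sum_{i=0}^{t-1}\lambda_{ti}(F_t-F_i),\qquad F_0=0.$$

We have $W_T(f_1,\dots,f_T)\le W_T(f_1^+,\dots,f_T^+)+\frac12\sum_t\gamma_t\|g_t\|^2$. Summing Eq. (7) thus yields

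$$V_T+W_T(f_1,\dots,f_T)\le \tfrac12R^2 . \tag{8}$$

The choice $\beta_{t0}=\gamma_t=1$ is the gradient law, for which Eq. (8) reads $\sum_tf_t\le R^2/2$. Acceleration requires most coefficients of $W_T$ to be large. The difficulty is to arrange this without knowing the future regressors.

### 3.2 Particular Case: Smooth Regressors

**Assumption 1.** We have $\Phi_t=\Phi(\xi_t)$, where $\xi_t$ is measured before $u_t$ is chosen and lies in the closed unit ball $\mathbb B$ of $\mathbb R^d$. The map $\Phi$ satisfies $\|\Phi(\xi)\|\le1$ and, for a known $\Lambda\ge1$,

$$\|D\Phi(\xi)[z]\|\le\Lambda\|z\|,\qquad\|D\Phi(\xi)[z]-D\Phi(\xi')[z]\|\le\Lambda\|\xi-\xi'\|\|z\| .$$

Arbitrary vector regressors in the unit ball of $\mathbb R^m$ satisfy this assumption with $\xi_t=\phi_t$, $d=m$ and $\Lambda=1$.

Let $\nu=1+d/2$. For $F\in\mathbb R_{\ge0}^t$, define

$$G_t(F)\triangleq\mathbb E_y\Big[\max_{1\le i\le t}\Big(2-\frac{F_i}\Lambda-\|\xi_i-y\|^2\Big)_+\Big],\qquad G_0=0,$$

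where $y$ is uniform on $2\mathbb B$. This is the normalised volume under a union of paraboloids. It is continuous and convex in $F$, and $0\le G_{t-1}\le G_t\le2$. Here and below, a function with index $t-1$ ignores $F_t$.

**Lemma 4** (Volume Increment). *Let Assumption 1 hold and let $F\ge0$. Suppose that $\ell$ is affine, $\|\ell\|\le1$, $\ell(\Phi_i)\le F_i$ for $0\le i<t$, and $F_t\le\ell(\Phi_t)-s$ with $s>0$. Then*

$$G_t(F)-G_{t-1}(F)\ge8\Big(\frac{s}{16\Lambda}\Big)^{\nu}.$$

*Proof.* The gradient of $q(\xi)=\ell(\Phi(\xi))/\Lambda$ is bounded by $1$ and is $1$-Lipschitz. Since $\ell(0)\le0$, we have $\bar s\triangleq s/\Lambda\le q(\xi_t)\le1$.

Put $y_t=\xi_t+\frac12\nabla q(\xi_t)$ and take any $y$ with $\|y-y_t\|\le\sqrt{\bar s}/2$. Such points lie in $2\mathbb B$ and fill the fraction $(\bar s/16)^{d/2}$ of it. The function $Q(\xi)=q(\xi)+\|\xi-y\|^2$ is $1$-strongly convex on $\mathbb B$, with $\nabla Q(\xi_t)=2(y_t-y)$ and $Q(\xi_t)\le2$. For $1\le i<t$, it follows that

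$$\frac{F_i}\Lambda+\|\xi_i-y\|^2\ge Q(\xi_i)\ge Q(\xi_t)-2\|y_t-y\|^2\ge Q(\xi_t)-\frac{\bar s}2 .$$

On the other hand, $F_t/\Lambda+\|\xi_t-y\|^2\le Q(\xi_t)-\bar s$. The integrand at $y$ therefore rises from at most $2-Q(\xi_t)+\bar s/2$ to at least $2-Q(\xi_t)+\bar s$. It decreases nowhere, so the increment is at least $\frac{\bar s}2(\bar s/16)^{d/2}$. ∎

To cover all scales of the loss, set

$$\bar G_t(F)=\sum_{j\in\mathbb Z}2^{-|j|/2}G_t(2^{-j}F)\in[0,12].$$

Let $a$ range over $\{1,2,4,\dots\}$ and put $K_a=\frac14(48\Lambda a)^\nu$. For $F\ge0$ and positive thresholds $\varepsilon=(\varepsilon_a)_{a\le t}$, define

$$U_t(F,\varepsilon)\triangleq\sum_{i=1}^tF_i+\sum_{a\le t}a\Big[\sum_{i=a}^t\min(F_i,\varepsilon_a)-K_a\varepsilon_a\bar G_t(F/\varepsilon_a)\Big]. \tag{9}$$

The perspective of a convex function is convex, so $U_t$ is continuous and jointly concave in $(F,\varepsilon)$. The admissible coefficients at step $t$ form the compact convex set

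$$\mathcal C_t=\Big\{\lambda\in\mathbb R^{t}_{\ge0}:\ \Big\|\sum_{i<t}\lambda_i(\Phi_t-\Phi_i)\Big\|^2\le\sum_{i<t}\lambda_i\le t^2\Big\}.$$

The *linear tuner* selects $\lambda_t\in\mathcal C_t$ such that

$$15\,W_t(F)\ge U_t(F,\varepsilon)\qquad\text{for all }F\ge0,\ \varepsilon>0. \tag{10}$$

It then runs Eq. (5) with $\gamma_t=\sum_i\lambda_{ti}$ and $\gamma_t\beta_t=\lambda_t$. Membership of $\mathcal C_t$ ensures $\gamma_t\|C_t\|^2\le1$. The coefficients depend on $\xi_1,\dots,\xi_t$ but not on the measured gradients.

**Theorem 1.** *Under Assumption 1, Eq. (10) is feasible at every step. The linear tuner uses neither loss values nor $R$, and for every sequence $(\xi_t)$ in $\mathbb B$ it satisfies*

$$\sum_{k\ge1}k^{\frac2{d+2}}f_{(k)}\le1440\,\Lambda LR^2,\qquad f_{(k)}\le2880\,\Lambda LR^2\,k^{-\frac{d+4}{d+2}} . \tag{11}$$

*Proof.* **Step 1: reduction to known values.** We argue by induction from $W_0=U_0=0$. The function $15W_t-U_t$ is affine in $\lambda_t$ and convex in $(F,\varepsilon)$. By Lemma 2, it suffices to find a suitable $\lambda_t$ for each fixed $(F,\varepsilon)$. Set

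$$r=4\max_{\lambda\in\mathcal C_t}\sum_{i<t}\lambda_i(F_t-F_i).$$

By the induction hypothesis, it is enough to prove

$$U_t-U_{t-1}\le\tfrac{15}4r . \tag{12}$$

Since $\bar G_{t-1}\ge0$, Eq. (9) gives $U_t-U_{t-1}\le F_t+\sum_{a\le t}I_a$, where

$$I_a=a\big[\min(F_t,\varepsilon_a)-D_a\big],\qquad D_a=K_a\varepsilon_a(\bar G_t-\bar G_{t-1})(F/\varepsilon_a)\ge0 .$$

The vector $(1,0,\dots,0)$ belongs to $\mathcal C_t$, so $F_t\le r/4$. This settles the case $r=0$.

Suppose that $r>0$. For any probability vector $\beta$, with $C=\Phi_t-\sum\beta_i\Phi_i$, the vector $\beta/(\|C\|^2+t^{-2})$ belongs to $\mathcal C_t$. Hence

$$F_t\le\sum_i\beta_iF_i+\frac r4\big(\|C\|^2+t^{-2}\big).$$

Minimise over $\beta$, take $\ell$ from Lemma 3, and put $\eta=\|\ell\|/r$. We obtain

$$F_t\le\ell(\Phi_t)-r\eta^2+\frac r{4t^2},\qquad\ell(\Phi_t)\le r\eta . \tag{13}$$

**Step 2: levels with $a\eta\le1$.** Here $I_a\le aF_t\le ar(\eta+\frac1{4t^2})$. Since $a\le t$ runs over powers of two, these terms sum to at most $2r+r/2$.

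**Step 3: levels with $a\eta>1$.** Now $\eta>1/t$, so Eq. (13) gives $F_t\le\ell(\Phi_t)-\frac34r\eta^2$. Choose $j\in\mathbb Z$ with $r\eta\le2^j\varepsilon_a<2r\eta$. After division of $F$ and $\ell$ by $2^j\varepsilon_a$, Lemma 4 applies with $s=\eta/3$. Therefore

$$D_a\ge K_a\varepsilon_a2^{-|j|/2}\cdot8\Big(\frac\eta{48\Lambda}\Big)^\nu\ge2\varepsilon_a2^{-|j|/2}\,a\eta .$$

There are three cases.

- If $j\le0$, then $D_a\ge2^j\varepsilon_a\ge r\eta\ge F_t$, so $I_a\le0$.
- If $j>0$ and $2^{j/2}\le2a\eta$, then $D_a\ge\varepsilon_a$, so $I_a\le0$.
- Otherwise $\varepsilon_a<2r\eta/(2a\eta)^2$, so $I_a\le a\varepsilon_a\le r/(2a\eta)$.

These levels contribute at most $r$ in total. Thus $U_t-U_{t-1}\le r/4+5r/2+r$, which is Eq. (12).

**Step 4: the rate.** Fix $T$ and $F\in\mathbb R^T_{\ge0}$. Let $k_a=\lfloor16K_a\rfloor$, so that $k_a\ge12K_a+a$. Take $\varepsilon_a=F_{(k_a)}$, as a limit if this value is zero. Then

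$$\sum_{i=a}^T\min(F_i,\varepsilon_a)\ge(k_a-a)\varepsilon_a+\sum_{k>k_a}F_{(k)} .$$

Since $\bar G_T\le12$, the bracket in Eq. (9) is at least $\sum_{k>k_a}F_{(k)}$. Eq. (10) gives

$$15\,W_T(F)\ge\sum_{k\le T}F_{(k)}\Big(1+\sum_{a:\,k_a<k}a\Big).$$

The condition $k_a<k$ means $a<(k/4)^{1/\nu}/(48\Lambda)$. The last factor is therefore at least $k^{1/\nu}/(192\Lambda)$, and

$$\sum_kk^{1/\nu}F_{(k)}\le2880\,\Lambda\,W_T(F)\qquad\text{for all }F\ge0 . \tag{14}$$

Apply this to the losses, use Eq. (8), and let $T\to\infty$. This proves the first bound in Eq. (11). The second follows from $\sum_{j\le k}j^{1/\nu}\ge\frac12k^{1+1/\nu}$. ∎

*Remark 1.* Theorem 1 counts measurements. The tuner stores its history, and Eq. (10) is a convex feasibility problem in $t$ variables with infinitely many constraints. No claim is made about its computational cost.

### 3.3 Particular Case: Arbitrary Regressor Sets

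Consider vector regressors in an arbitrary subset $\mathcal X$ of the unit ball of $\mathbb R^m$. The following quantity takes over the role of $d$.

**Definition 1** (Chain). A *link* is a triple $(\phi,\ell,r)$, where $\phi\in\mathcal X$, $r>0$, and $\ell$ is affine on $\mathbb R^m$ with $\ell(0)\le0$. Its *height* is $h=\ell(\phi)-\|\ell\|^2/r$. A finite sequence of links is a *chain* if

$$\ell_j(\phi_i)\le h_i\qquad\text{whenever }i<j .$$

Its *cost* is $\sum_ir_i$. Let $N(\rho)=N_{\mathcal X}(\rho)$ be the greatest length of a chain with all heights at least $1$ and cost at most $\rho$.

Subsequences of chains are chains. Multiplying every $\ell_i$ and $r_i$ by a positive number scales heights and cost alike. Hence $N(S/\varepsilon)$ is the greatest length of a chain with heights at least $\varepsilon$ and cost at most $S$. Also $h\le\|\ell\|-\|\ell\|^2/r\le r/4$, so $N(\rho)\le\rho/4$.

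**Lemma 5.** *For $\rho>0$ and $c\ge1$,*

$$N(4\rho)\ge2N(\rho),\qquad N(c\rho)<c\,(N(\rho)+1).$$

*If $\sup_{\mathcal X}\|\phi\|=1$, then $N(\rho)\ge1$ for $\rho>4$.*

*Proof.* For the first inequality, replace each link $(\phi,\ell,r)$ by $(\phi,\ell,2r)$ followed by $(\phi,\ell-\|\ell\|^2/(2r),2r)$. If the second failed, the $N(\rho)+1$ cheapest links of a chain attaining $N(c\rho)$ would cost at most $\rho$. For the last claim, use the link $(\phi,\frac\rho2\langle\phi,\cdot\rangle,\rho)$ with $\|\phi\|^2\ge4/\rho$. ∎

Suppose now that $f_t$ is measured, so that $\delta_t$ is available before the generator is updated. The *universal tuner* runs Eq. (5) with

$$\gamma_t=\frac{\delta_t}{\|C_t\|^2\|g_t\|^2}\quad\text{if }\delta_t>0,\qquad\gamma_t=0\quad\text{otherwise}.$$

By Eq. (6), the denominator is positive when $\delta_t>0$. Put $\Delta_t=\gamma_t\delta_t$ and $S_t=\sum_{i\le t}\Delta_i$. Eq. (7) gives $V_t\le V_{t-1}-\Delta_t/2$, so $S_t\le R^2$.

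The vector $\beta_t$ and the number $h_t$ are a minimiser and the minimum in Eq. (3), with $F_i=f_i^+$ and $r=r_t$, where

$$r_t=\frac{36S_{t-1}}{k_t},\qquad k_t=1+\#\{1\le i<t:\ h_i>h_t/2\}. \tag{15}$$

If $S_{t-1}=0$, we take $\beta_{t0}=1$ and $h_t=0$. The minimum in Eq. (3) is nondecreasing in $r$. Consequently, Eq. (15) asks for a fixed point of a nondecreasing map of $\{1,\dots,t\}$ into itself, and iteration from $1$ finds one. Each step thus requires only quadratic programmes over a simplex.

**Theorem 2.** *Let the vector regressors lie in a set $\mathcal X$ with $\sup_{\mathcal X}\|\phi\|=1$. The universal tuner measures $f_t$ and $g_t$ and knows neither $\mathcal X$ nor $R$. For all $\varepsilon>0$ simultaneously, it satisfies*

$$\#\{t:f_t>\varepsilon\}\le86\,N_{\mathcal X}(36LR^2/\varepsilon)\le3096\,\big(N_{\mathcal X}(LR^2/\varepsilon)+1\big).$$

*Proof.* It suffices to consider a finite horizon. Write $\bar N(\rho)=N(36\rho)$.

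**Step 1: one-step bounds.** We have $\delta_t\le\sqrt{\Delta_t}\|C_t\|\|g_t\|$. Substituting the definition of $\delta_t$ and maximising over $\|g_t\|$ gives

$$f_t^+\le\sum_i\beta_{ti}f_i^++\frac{\Delta_t}4\|C_t\|^2,\qquad f_t\le\sum_i\beta_{ti}f_i^++\frac{\Delta_t}2\|C_t\|^2 . \tag{16}$$

Lemma 3 gives $h_t\le r_t/4\le9S_{t-1}$ and $\|C_t\|\le1$. Hence

$$f_t\le9S_t,\qquad f_t\le h_t\max(1,2\Delta_t/r_t)\quad\text{if }r_t>0 . \tag{17}$$

Call a step *quiet* if $r_t>0$ and $\Delta_t\le r_t$. At such a step, $f_t^+\le h_t$ by Eq. (16). With $\ell_t$ from Lemma 3, the triples $(\phi_t,\ell_t,r_t)$ of the quiet steps therefore form a chain with heights $h_t$.

**Step 2: steps with large height.** Define

$$H(\rho)=\sup_{\tau>0}\#\{t:\ h_t>\tau,\ S_t\le\rho\tau\}.$$

We claim that $H\le36\bar N$. For $\rho\le1/9$ we have $H(\rho)=0$. Let $\rho>1/9$, so that $\bar N(\rho)\ge1$. Fix $\tau$, put $S=\rho\tau$, and consider the steps being counted.

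Suppose that $Q$ of them are quiet with $h_t\in(2^j\tau,2^{j+1}\tau]$. The $i$-th of these has $k_t\ge i$, so the last $\lceil Q/2\rceil$ form a chain of cost at most $36S$. By Lemma 5,

$$Q\le2\bar N(2^{-j}\rho)\le2\cdot2^{-\lfloor j/2\rfloor}\bar N(\rho).$$

Summing over $j\ge0$ gives at most $8\bar N(\rho)$ quiet steps.

Of the other steps, at most $H(\rho/4)$ have $S_t\le S/4$, and at most one has $S_{t-1}\le S/4<S_t$. Each remaining step has $k_t\le H(2\rho)$, and thus $\Delta_t>r_t>9S/H(2\rho)$. Their increments $\Delta_t$ sum to at most $3S/4$. Therefore

$$H(\rho)\le9\bar N(\rho)+H(\rho/4)+\tfrac1{12}H(2\rho).$$

Let $c_*=\sup_{\rho>1/9}H(\rho)/\bar N(\rho)$, which is finite because the horizon is finite. Lemma 5 gives $\bar N(\rho/4)\le\bar N(\rho)/2$ and $\bar N(2\rho)\le2\bar N(\rho)+1\le3\bar N(\rho)$. Hence $c_*\le9+c_*/2+c_*/4$, which proves the claim.

**Step 3: steps with large loss.** At most $36\bar N(R^2/\varepsilon)$ steps have $h_t>\varepsilon$. It remains to count those with $h_t\le\varepsilon<f_t$. Group them according to $S_t\in(S/4,S]$, where $S=4^{-j}R^2$ and $j\ge0$. By Eq. (17), a nonempty group has $S>\varepsilon/9$, so $N_j\triangleq\bar N(S/\varepsilon)\ge1$.

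All but at most one step of the group have $S_{t-1}>S/4$. For these steps, Eq. (17) gives $h_t>0$ and $\Delta_t>\varepsilon r_t/(2h_t)$. Step 2 and Lemma 5 give

$$k_t\le H(2S/h_t)\le36\,\frac{2\varepsilon}{h_t}(N_j+1)\le\frac{144\,\varepsilon N_j}{h_t}.$$

Since $r_t>9S/k_t$, we obtain $\Delta_t>S/(32N_j)$. The group thus has at most $24N_j+1\le25N_j$ members. As $N_j\le2^{-j}\bar N(R^2/\varepsilon)$, all groups together have at most $50\bar N(R^2/\varepsilon)$ members. This proves the first inequality of the theorem, and Lemma 5 gives the second. ∎

## 4 Limits of Acceleration

### 4.1 Generic Lower Bound

Every chain can be turned into a problem on which no deterministic tuner does well.

**Theorem 3.** *Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^m$, let $1\le k\le N_{\mathcal X}(LR^2/\varepsilon)$, and let $n\ge2k$. There are $\phi_1,\dots,\phi_k\in\mathcal X$ with the following property. For every deterministic tuner, even one that measures loss values and knows $R$, $\varepsilon$ and these regressors in advance, some $f$ and $\theta_*$ as in Section 2.1 give $f_t>\varepsilon$ for all $t\le k$.*

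*Proof.* Take a chain $(\phi_j,\ell_j,r_j)_{j\le k}$ with heights $h_j\ge\varepsilon$ and cost at most $R^2$. Put $s_j=\|\ell_j\|^2/r_j$, which is positive because $\ell_j(0)\le0<\ell_j(\phi_j)$. For orthonormal vectors $v_1,\dots,v_k\in\mathbb R^n$, define

$$
f(x)=\max_{\pi\ge0,\ \sum_j\pi_j\le1}\ \sum_j\Big[\pi_j\big(\sqrt{s_j}\langle v_j,x\rangle+\ell_j(0)\big)-\frac{s_j}2\pi_j^2\Big],\qquad
\Theta_*=-\sum_j\frac{v_j(\nabla\ell_j)^T}{\sqrt{s_j}} .
$$

The function $f$ is the conjugate of a $1$-strongly convex function of $g=\sum_j\pi_j\sqrt{s_j}v_j$. It is therefore convex with $1$-Lipschitz gradient, and its gradient is the maximising $g$. Moreover, $f\ge0=f(0)$ and $\|\theta_*\|^2=\sum_jr_j\le R^2$.

Choose $v_t$ after the tuner has produced $u_t$, orthogonal to $u_1,\dots,u_t$ and $v_1,\dots,v_{t-1}$. This is possible because $n\ge2k$. We must check that the measurement at step $t$ does not depend on the later choices.

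At $x_t=u_t-\Theta_*\phi_t$, the linear coefficient of $\pi_j$ equals $\ell_j(\phi_t)$ for every $j\ge t$. If a maximiser had $\pi_j>0$ for some $j>t$, then

$$\ell_t(\phi_t)-s_t\pi_t\ge h_t\ge\ell_j(\phi_t)>\ell_j(\phi_t)-s_j\pi_j .$$

Moving a little weight from $j$ to $t$ would increase the objective, which is impossible. Thus $f_t$ and $g_t$ are determined by $u_t$ and $v_1,\dots,v_t$, and the construction is consistent. Finally, the choice $\pi_t=1$ gives $f_t\ge h_t+s_t/2>\varepsilon$. ∎

Theorems 2 and 3 show that, for every set with $\sup_{\mathcal X}\|\phi\|=1$, the minimax number of losses above $\varepsilon$ lies between $N_{\mathcal X}(LR^2/\varepsilon)$ and $3096(N_{\mathcal X}(LR^2/\varepsilon)+1)$ once $n$ is large enough.

Long chains arise from repeated sweeps through separated points.

**Lemma 6.** *Let $J$ be a positive integer. Suppose that $\mathcal X$ contains $P$ points of norm at least $b>0$ whose mutual distances are at least $J^{-1/2}$. Then there is a chain of $PJ$ links, each with height at least $1$ and $r\le64J/b^4$.*

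*Proof.* Visit all $P$ points in each of $J$ sweeps. At the point $\bar\phi$ in sweep $i$, use

$$\ell(\phi)=\alpha_i\big(\|\phi\|^2-\|\phi-\bar\phi\|^2\big),\qquad\alpha_i=\frac2{b^2}\Big(2-\frac iJ\Big),\qquad r=J\|\ell\|^2 .$$

This function is affine, with $\ell(0)\le0$, $\|\ell\|\le8/b^2$ and $\ell(\bar\phi)\ge2$. The height of the link is $\ell(\bar\phi)-1/J\ge1$. Every later function takes a value at most $\ell(\bar\phi)-2/J$ at $\bar\phi$. Within the same sweep this follows from the separation, and in later sweeps it follows from the decrease of $\alpha_i$. ∎

### 4.2 Particular Case: Smooth Regressors

**Corollary 1.** *Let $d\ge1$. Let $\varphi:\mathbb B\to\mathbb R^m$ be continuously differentiable, with $\|\varphi\|\le1$ and a derivative of rank $d$ at some point. There is $c_\varphi>0$ such that, for every $k$, every $n\ge2k$ and every deterministic tuner, some problem with vector regressors $\phi_t=\varphi(\xi_t)$ has*

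$$f_{(k)}\ge c_\varphi LR^2\,k^{-\frac{d+4}{d+2}} .$$

*Proof.* On some small ball, $\varphi$ is bi-Lipschitz and bounded away from zero. A volume comparison shows that Lemma 6 applies for every $J$ with $P\ge cJ^{d/2}$, where $b$ and $c$ depend only on $\varphi$. Take $J=\lceil(k/c)^{2/(d+2)}\rceil$, so that $PJ\ge k$. The first $k$ links cost at most $64kJ/b^4=\mathcal O(k^{(d+4)/(d+2)})$. Apply Theorem 3. ∎

The exponent of Theorem 1 is therefore sharp for every such map that satisfies Assumption 1. In particular, additional smoothness of the regressor does not improve it.

### 4.3 Particular Case: Finitely Many Regressors

#### Example 1

Let $\mathcal X$ consist of $P$ unit vectors, with arbitrary switching between them. In a chain with heights at least $1$, put $s_i=\|\ell_i\|^2/r_i$. Since $\|\ell_i\|\ge h_i+s_i$,

$$\frac1{r_i}\le\frac{s_i}{(h_i+s_i)^2}\le\frac1{h_i}-\frac1{h_i+s_i}.$$

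Links $i<j$ at the same point satisfy $h_j+s_j\le h_i$, so these bounds sum to at most $1$ at each point. The Cauchy–Schwarz inequality gives $N(\rho)\le\sqrt{P\rho}$. Lemma 6 gives $N(64PJ^2)\ge PJ$ for large $J$. The minimax number of losses above $\varepsilon$ is thus of order $\sqrt{PLR^2/\varepsilon}$ for small $\varepsilon$. The case $P=1$ recovers Nesterov's complexity.

#### Example 2

Let $\mathcal X$ be an orthonormal basis of $\mathbb R^m$. Lemma 6 with $J=1$ gives $N(\rho)\ge\min(m,\lfloor\rho/64\rfloor)$. No tuner covered by Theorem 3 can therefore improve on the order $1/k$ uniformly in $m$. Some dependence on the geometry of the regressors is necessary.

## 5 Extension to Adaptive Control

Consider the tracking error model

$$e_{t+1}=A_me_t+B_p\nabla f\big(u_t-\Phi(\xi_t)\theta_*\big), \tag{18}$$

where $e_t$ is measured, $A_m$ is known and Schur stable, and $B_p$ is known and has full column rank. The unknown map $\nabla f$ can represent a symmetric positive semidefinite input gain, or componentwise dead zones and saturations acting on the residual. The signal $\xi_t$ may depend on the plant state and the reference. It is assumed to stay in $\mathbb B$.

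The gradient $g_t$ is recovered from $e_{t+1}-A_me_t$. The linear tuner can therefore close the loop without a measurement of the loss.

**Corollary 2.** *Let Assumption 1 hold with $d\ge1$, and let $\Gamma=\sum_{j\ge0}\|A_m^j\|$. Under the linear tuner, the $k$-th largest tracking error in Eq. (18) satisfies*

$$\|e\|_{(k)}\le\Gamma\Big(\frac{\|e_1\|}k+456\sqrt\Lambda\,\|B_p\|\,LR\,k^{-\frac{d+4}{2d+4}}\Big).$$

*In particular, $e\in\ell_q$ for every $q>\frac{2d+4}{d+4}$, and this threshold is smaller than $2$.*

*Proof.* Since $\|g_t\|^2\le2Lf_t$, Theorem 1 gives $\|g\|_{(j)}\le76\sqrt\Lambda LR\,j^{-\omega}$ with $\omega=\frac{d+4}{2d+4}\le\frac56$. For any set $\mathcal T$ of $k$ steps, variation of constants yields

$$\sum_{t\in\mathcal T}\|e_t\|\le\Gamma\Big(\|e_1\|+\|B_p\|\sum_{j\le k}\|g\|_{(j)}\Big).$$

Use $\sum_{j\le k}j^{-\omega}\le6k^{1-\omega}$ and divide by $k$. ∎

When excitation is present, the same design accelerates identification. Write $W_T(F)=\sum_{t\le T}w_tF_t$. The weights $w_t$ are known to the tuner, and they are positive by Eq. (14).

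**Corollary 3.** *Let Assumption 1 hold and run the linear tuner. Suppose that $f(x)\ge\frac\mu2\|x\|^2$ and $\sum_{t\le T}\Phi_t^T\Phi_t\succeq\sigma I$ with $\mu,\sigma>0$. Then the minimiser $\hat\theta$ of $\sum_{t\le T}w_t\|u_t-\Phi_t\theta\|^2$ satisfies*

$$\|\hat\theta-\theta_*\|^2\le5760\,\Lambda\,\frac L\mu\,\sigma^{-\frac{d+4}{d+2}}\,\|\theta_*\|^2 .$$

*Proof.* The sequence $\Phi_t(\hat\theta-\theta_*)$ is an orthogonal projection of the sequence $x_t$ in the weighted inner product. Eq. (8) therefore gives

$$\sum_tw_t\|\Phi_t(\hat\theta-\theta_*)\|^2\le\sum_tw_t\|x_t\|^2\le\frac L\mu\|\theta_*\|^2 .$$

For a unit vector $z$, the numbers $F_t=\|\Phi_tz\|^2$ lie in $[0,1]$ and sum to at least $\sigma$. Hence

$$\sum_kk^{1/\nu}F_{(k)}\ge\int_0^\sigma s^{1/\nu}ds\ge\tfrac12\sigma^{1+1/\nu}.$$

Eq. (14) now gives $\sum_tw_t\Phi_t^T\Phi_t\succeq\frac{\sigma^{1+1/\nu}}{5760\Lambda}I$, and the claim follows. ∎

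The tuner can be restarted with the feedforward term $\Phi_t\hat\theta$ added to its input. The parameter error then halves whenever an excitation of order $(\Lambda L/\mu)^{(d+2)/(d+4)}$ has accumulated. For the gradient law, the same argument requires an excitation of order $L/\mu$.

## 6 Conclusion

A passive generator combined with an interpolating change of variables accelerates adaptation under arbitrary motion of the regressor. For regressors that depend smoothly on a bounded $d$-dimensional signal, the optimal dimension-free exponent of the sorted losses is $(d+4)/(d+2)$, and a causal linear tuner attains it from gradients alone. For general sets of regressor vectors, the length of chains determines the optimal performance up to absolute constants. The lower bounds concern the losses of deterministic tuners with many inputs, and the bounds of Section 5 are not claimed to be optimal. Noisy measurements and tuners with bounded memory are not covered.
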